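# Ergodic Control of Reflected Diffusions with Controlled Measurable Lévy Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the long run average control of a uniformly elliptic jump diffusion, obliquely reflected in a bounded smooth domain of $\mathbb R^d$, $d\ge2$. The control acts on the diffusion matrix, the drift and the whole Lévy kernel. For bounded measurable data and kernels with bounded second moments, the dynamic programming semigroup has a Hölder continuous potential, unique up to a constant, and the normalized finite horizon costs converge to it exponentially fast. Suppose also that the diffusion matrix is continuous, the data are continuous in the control, and the second moment of the small jumps tends to zero uniformly. Then the potential is, up to a constant, the unique $W^{2,p}$ solution of the Hamilton-Jacobi-Bellman equation for every $d<p<\infty$, and the optimal feedbacks are exactly the minimizers of the Hamiltonian. An example shows that the condition on the small jumps cannot be omitted.

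**Key words and phrases:** Reflected jump diffusion, ergodic control, Hamilton-Jacobi-Bellman equation, measurable Lévy kernel, Doeblin condition, submartingale problem.

**2020 AMS Subject Classification.** Primary: 93E20, 60J76. Secondary: 35R09, 49L20.

# Introduction

Our subject is the average cost control of a diffusion with jumps that is kept in a bounded domain by oblique reflection. Menaldi and Robin [22, Theorem 3.5] found a solution $(w,\lambda)$ of the ergodic Hamilton-Jacobi-Bellman (HJB) equation with $w\in W^{2,p}$, and proved that $\lambda$ is unique. Their Lévy kernel has order $\gamma<2$. It is generated by a jump map that is differentiable in the state, satisfies a Jacobian condition and does not leave the domain. The control enters through a Girsanov transformation, so it reaches only first order terms. They left open the uniqueness of $w$ up to a constant [22, Remark 3.7].

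We remove these restrictions and prove the uniqueness, keeping their assumptions of uniform ellipticity and of a smooth domain and reflection field. We take $d\ge 2$. The diffusion matrix is controlled, the kernel is only measurable in the state, and kernels for different controls may be mutually singular. Jumps may also leave the domain and be returned along the reflection field.

There are two levels of hypotheses. With measurable data and bounded second moments, Theorem 2.2 solves the ergodic problem in its dynamic programming form, with uniqueness, Hölder continuity and exponential convergence. The main result, Theorem 3.4, also assumes a continuous diffusion matrix, continuity in the control, and uniformly small second moments of the small jumps. It gives existence and uniqueness in $W^{2,p}$, and a rate in the vanishing discount limit.

Later work on ergodic problems with jumps has mostly concerned other settings. Arapostathis et al. [2, 3] work in the whole space, with finite Lévy measures and a controlled drift. Barles et al. [4] treat periodic viscosity solutions with regular coefficients, and Ghilli [16] treats Neumann problems in which the gradient term dominates. Oblique conditions for jumps that leave the domain are studied by Barles, Georgelin and Jakobsen [5]. We know of no earlier ergodic result for reflected processes with controlled measurable kernels of the generality considered here.

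The Green function used in [22] is not available to us. Its place is taken by a lower bound on occupation times, valid up to the boundary and for all controls at once. We obtain it by the method of Krylov and Safonov [20]. Interior estimates of this type with jumps are due to Mikulevičius and Pragarauskas [23]; see also Chen and Meng [11], who assume uniformly small second moments of the small jumps. For Bellman equations without jumps we rely on Safonov [26] and Dong and Li [12, 13].

The plan is the following.

**Section 1** states the assumptions and constructs the controlled process.

**Section 2** proves a uniform Doeblin estimate and solves the problem with measurable data.

**Section 3** treats strong solutions of the HJB equation and optimal feedbacks.

# 1 The Controlled Process

## 1.1 Assumptions

Let $\mathcal O\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with $C^{2+\sigma}$ boundary, $0<\sigma<1$. Write $n$ for the outward normal, $\rho$ for the distance to $\partial\mathcal O$, $R_0$ for the diameter, and $U_r(y)$ for an open ball. The boundary operator is $B=b\cdot\nabla$, where $b\in C^{1+\sigma}(\bar{\mathcal O})$ and $b\cdot n\ge c_0>0$ on $\partial\mathcal O$.

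For $v$ in a compact metric space $V$, set

$$
\begin{aligned}
A^v\varphi(x)&=\operatorname{tr}\big(a(x,v)\nabla^2\varphi(x)\big)+I^v\varphi(x),\\
I^v\varphi(x)&=g(x,v)\cdot\nabla\varphi(x)-\kappa(x,v)B\varphi(x)
+\int[\varphi(x+z)-\varphi(x)-z\cdot\nabla\varphi(x)]\,M(x,v,dz).
\end{aligned}\tag{1.1}
$$

All data are Borel on $\bar{\mathcal O}\times V$, the matrix $a$ is symmetric, and $M(x,v,\cdot)$ is a measure on $\{z\ne0:x+z\in\bar{\mathcal O}\}$. The running cost $f(x,v)$ is bounded and Borel. Throughout the paper we assume

$$
c_0\mathbf 1\le a\le c_0^{-1}\mathbf 1,\qquad |g|\le K,\qquad 0\le\kappa\le K/\rho,\qquad \int|z|^2M(x,v,dz)\le K,\tag{1.2}
$$

with $\kappa=0$ on $\partial\mathcal O$. The singular drift $-\kappa b$ is explained in Example 1.2. A constant is *structural* if it depends only on $\mathcal O,b,c_0,K$. Put

$$
\omega(r)=\sup_{x,v}\int_{|z|\le r}|z|^2M(x,v,dz)+\sup_{\rho(x)\le r,\ v}\rho(x)\kappa(x,v)\le 2K .
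$$

For strong solutions we shall need in addition

$$
\begin{cases}
a\text{ is continuous on }\bar{\mathcal O}\times V,\\
f(x,v)\text{ and }A^v\varphi(x)\text{ are continuous in }v,\text{ for }x\in\mathcal O,\ \varphi\in C^2(\bar{\mathcal O}),\\
\omega(r)\to0\text{ as }r\to0 .
\end{cases}\tag{1.3}
$$

**Example 1.1.** In [22], $a$ is Hölder continuous and uncontrolled, and there is a fixed kernel $M_0$ with $\sup_x\int|z|^\gamma M_0(x,dz)<\infty$ for some $\gamma<2$. The control adds uncompensated jumps with intensity $cM_0$, where $0\le c\le C(1\wedge|z|)$. This is (1.1) with $M=(1+c)M_0$, $\kappa=0$, and $\int zc\,M_0(dz)$ added to the drift. Both (1.2) and (1.3) hold, with $\omega(r)\le Cr^{2-\gamma}$.

**Example 1.2 (Jumps that leave the domain).** Let $M^\circ(x,v,dz)$ be any kernel on $\mathbb R^d\setminus\{0\}$ with $\int(1\wedge|z|^2)M^\circ(dz)$ bounded. Let $\Pi:\mathbb R^d\to\bar{\mathcal O}$ be a Borel map that is the oblique projection within a distance $r_*$ of $\mathcal O$:

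$$
\Pi(y)=y-\ell(y)b(\Pi(y)),\qquad 0\le\ell(y)\le C\operatorname{dist}(y,\mathcal O).
$$

For $x\in\mathcal O$ consider

$$
\int\big[\varphi(\Pi(x+z))-\varphi(x)-1_{|z|\le r_*}\,z\cdot\nabla\varphi(x)\big]M^\circ(x,v,dz).
$$

The actual jump $z'=\Pi(x+z)-x$ satisfies $|z'|\le C(1\wedge|z|)$. For $|z|\le r_*$ we have $z'-z=-\ell(x+z)b(x)+O(|z|^2)$. So the operator has the form $I^v$, with $g$ bounded, $M$ the image of $M^\circ$ under $z\mapsto z'$, and $\kappa=\int_{|z|\le r_*}\ell(x+z)M^\circ(dz)$.

Since $\ell(x+z)\le C|z|1_{|z|>\rho(x)}$, condition (1.2) holds. Splitting the integrals at $|z|=\sqrt r$ gives, for $r\le1$,

$$
\omega(r)\le C\sup_{x,v}\int_{|z|\le\sqrt r}|z|^2M^\circ(x,v,dz)+C\sqrt r .
$$

Thus (1.3) admits stable jumps whose index is controlled within a compact subset of $(0,2)$.

## 1.2 Admissible Controls

We use the submartingale formulation of Stroock and Varadhan [27]. Let

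$$
\mathcal T=\{\varphi\in C^2(\bar{\mathcal O}):B\varphi\le0\text{ on }\partial\mathcal O\}.
$$

By (1.2), $|A^v\varphi+\kappa B\varphi|\le C\|\varphi\|_{C^2}$. If $\varphi\in\mathcal T$, then $B\varphi\le C_\varphi\rho$, so $A^v\varphi$ is bounded below. Fix $\phi_0\in\mathcal T$, equal to a multiple of $\rho$ near $\partial\mathcal O$, with $B\phi_0\le-1$ in a boundary strip. Then $A^v\phi_0\ge\kappa-C$.

Let $\Omega$ be the Polish space of pairs $(X,v)$, where $X$ is a càdlàg path in $\bar{\mathcal O}$ and $v$ is a measurable path in $V$, the latter with local convergence in measure. It carries its canonical filtration $\mathcal F_t$. A law $P$ on $\Omega$ is an *admissible control* if

$$
\varphi(X_t)-\int_0^tA^{v_s}\varphi(X_s)\,ds\quad\text{is a submartingale for every }\varphi\in\mathcal T.\tag{1.4}
$$

We write $P\in\mathcal P(x)$ if also $X_0=x$. The controlled processes of [22] are admissible, by formula (1.50) there.

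Testing with $\phi_0$ gives $E\int_0^T\kappa\,dt\le C(1+T)$. Hence (1.4) is stable under $C^2$ limits of test functions. By time discretization it extends to $\varphi\in C^{1,2}$ with $\varphi(t,\cdot)\in\mathcal T$, with $\partial_t+A^v$ in place of $A^v$.

It also suffices to check (1.4) for $\phi_0$ and a countable dense subset of $\mathcal T$, at rational times, on countable generating algebras. This gives three properties.

* **(P1)** The set $\{(x,P):P\in\mathcal P(x)\}$ is Borel.
* **(P2)** Under an admissible law, the conditional law given $\mathcal F_t$ of the path shifted by $t$ lies a.s. in $\mathcal P(X_t)$. The shifted law conditioned on an event of $\mathcal F_t$ is admissible.
* **(P3)** Continuing an admissible law after time $t$ by a universally measurable kernel $y\mapsto P_y\in\mathcal P(y)$ gives an admissible law.

Our barriers are radial functions on balls that may protrude slightly from the domain. For small structural constants $\eta,r_0\in(0,1/4)$, call $(y,r)$ *good* if $y\in\mathcal O$, $0<r\le r_0$ and $\rho(y)\ge(1-\eta)r$. We claim that, for a good pair,

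$$
b(x)\cdot(x-y)\ge0\qquad\text{if }x\in\bar{\mathcal O},\ |x-y|\le r,\ \rho(x)\le\eta r.\tag{1.5}
$$

Let $n$ be the normal at the boundary point nearest to $x$. Taylor's formula for the signed distance gives $n\cdot(x-y)\ge(1-2\eta-Cr)r$. Therefore $|x-y-rn|^2\le(4\eta+2Cr)r^2$. Since $b(x)\cdot n\ge c_0-Cr$, the claim holds when $\eta$ and $r_0$ are small.

Moving along the inner normal, we see that every $x\in\bar{\mathcal O}$ and $r\le r_0$ admit a good pair $(y,r)$ with $|x-y|\le(1-\eta)r$.

**Lemma 1.3.** *Let $P$ be admissible.*

*(i) If $(y,r)$ is good, $|X_0-y|\le(1-\eta/2)r$ a.s., and $\tau=\inf\{t:|X_t-y|>r\}$, then $P(\tau\le t)\le Ct/r^2$. For $P\in\mathcal P(x)$ and all $r>0$,*

$$
P(|X_t-x|>r)\le Ct/r^2.\tag{1.6}
$$

*(ii) Let $y(\cdot)$ be a piecewise $C^1$ curve on $[s,t]$ with $(y(\cdot),r)$ good, $|\dot y|\le L/r$ and $t-s\le Lr^2$. Then*

$$
P(|X_t-y(t)|<r)\ge c_L\,P\big(|X_s-y(s)|\le(1-\eta/2)r\big).
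$$

*Here $C$ is structural, and $c_L>0$ depends also on $L$.*

**Proof.** Let $\zeta$ be $C^2$, radially nonincreasing about $y$, and zero outside $U_r(y)$. By (1.5), $\zeta\in\mathcal T$ and

$$
-\kappa B\zeta\ge-C|\nabla\zeta|/r.\tag{1.7}
$$

(i) Choose such a $\zeta$, equal to $1$ on $U_{(1-\eta/2)r}(y)$, by scaling a fixed profile. Then $A^v\zeta\ge-C/r^2$, and optional stopping gives the first bound. It implies (1.6) for $r\le2r_0$, and hence for all $r$, because $\mathcal O$ is bounded.

(ii) Take $q=1-|x-y(\cdot)|^2/r^2$ and $\zeta=(q^+)^3$. Where $q\le0$ we have $(\partial_t+A^v)\zeta\ge0$. Where $q>0$, convexity of $q\mapsto(q^+)^3$ bounds the jump term below by $-3Kq^2/r^2$. With (1.7),

$$
(\partial_t+A^v)\zeta\ge r^{-2}\big[24c_0\,q(1-q)-C_Lq^2\big]\ge-C_L'r^{-2}q^3 .
$$

So $e^{C_L'u/r^2}\zeta(u,X_u)$, $s\le u\le t$, is a submartingale. Compare its expectations at $s$ and $t$. $\square$

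Next come estimates of Krylov's type. As in [1], the point is that compensated jumps have a favorable sign on convex functions.

**Lemma 1.4.** *There is a structural $C$ such that, for admissible $P$ and Borel $h\ge0$,*

$$
E\int_s^{s+1}h(X_t)\,dt\le C\|h\|_{L^d(\mathcal O)},\qquad s\ge0.\tag{1.8}
$$

*If $y\in\mathcal O$, $\rho(y)\ge4r$ and $\tau=\inf\{t:|X_t-y|>r\}$, then*

$$
E\int_0^{\tau\wedge r^2}h\Big(\frac t{r^2},\frac{X_t-y}r\Big)dt\le Cr^2\|h\|_{L^{d+1}(\mathbb R^{d+1})}.\tag{1.9}
$$

**Proof.** Let $U$ be a ball containing the unit neighborhood of $\mathcal O$, and let $h$ be smooth and positive on $\bar U$. There is a smooth convex $\psi$ with $\det\nabla^2\psi=h^d$ in $U$ and $\psi=0$ on $\partial U$ [9]. Aleksandrov's estimate and convexity give $|\psi|+|\nabla\psi|\le H:=C\|h\|_{L^d(U)}$ on $\bar{\mathcal O}$.

The function $\varphi=\psi+\|b\|_\infty H\phi_0$ satisfies $B\varphi\le0$ in the boundary strip. The jump term of $\psi$ is nonnegative, and $\operatorname{tr}(a\nabla^2\psi)\ge dc_0h$. Hence $A^v\varphi\ge dc_0h-CH$, and (1.4) bounds the left side of (1.8) by $CH$. Regularity of the occupation measure extends this to Borel $h$.

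For (1.9) it suffices to take $h$ continuous, with compact support in $(0,1)\times U_3(0)$. Krylov's lemma [19, Section 2.2] provides smooth functions $\psi_\varepsilon$ on $[0,1]\times U_3(0)$, convex in $x$, such that

$$
|\psi_\varepsilon|+|\nabla\psi_\varepsilon|\le H:=C\|h\|_{L^{d+1}},\qquad 
\partial_t\psi_\varepsilon+\operatorname{tr}(a\nabla^2\psi_\varepsilon)\ge h_\varepsilon\quad\text{for all }a\ge c_0\mathbf 1,
$$

where $h_\varepsilon\to h$ uniformly. Take $\chi\in C_c^\infty(U_3(0))$ with $0\le\chi\le1$ and $\chi=1$ on $U_2(0)$, and set $\varphi(t,x)=r^2(\chi\psi_\varepsilon)(t/r^2,(x-y)/r)$.

For $|x-y|\le r$, jumps with $|z|\le r$ contribute a nonnegative amount to $A^v\varphi$. The other jumps contribute at least $-3KH$, and the drift terms at least $-CH$. Apply (1.4) up to $\tau\wedge r^2$ and let $\varepsilon\to0$. $\square$

In particular, the process spends no time in Lebesgue null sets, including $\partial\mathcal O$.

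## 1.3 Measurable Feedbacks and Itô's Formula

A *feedback* is a Borel map $v:\bar{\mathcal O}\to V$. A *state process* for it is an admissible law under which $v_t=v(X_t)$.

**Proposition 1.5.** *Every feedback has a state process in $\mathcal P(x)$, for every $x\in\bar{\mathcal O}$.*

**Proof.** Insert the feedback into the coefficients and call the resulting operator $A$. Define $A_n$ by using $\kappa\wedge n$, the kernel $1_{|z|>1/n}M$, and smooth matrices $a_n\to a$ a.e. These data satisfy (1.2) with the same constants.

The operator $A_n$ is a diffusion operator with smooth matrix and bounded Borel drift, plus jumps of rate at most $Kn^2$. The reflected diffusion exists by [27]. Interlacing the jumps gives a law $P_n$ that starts at $x$ and satisfies (1.4) for $A_n$.

By (1.6), (P2) and [15, Theorem 3.8.6], a subsequence of $P_n$ converges weakly on the Skorokhod space to some $P$. Estimate (1.8) passes to $P$, first for continuous and then for Borel functions.

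Fix $\varphi\in\mathcal T$ and $k>0$. The functions $h_n=(A_n\varphi)\wedge k$ are uniformly bounded and converge a.e., hence in $L^d$, to $h=(A\varphi)\wedge k$. Let $s_1,\dots,s_j\le s<t$ be times at which $X$ is $P$-a.s. continuous. For a bounded continuous function $\Psi\ge0$ of $X_{s_1},\dots,X_{s_j}$,

$$
E_n\Big[\Psi\Big(\varphi(X_t)-\varphi(X_s)-\int_s^th_n(X_u)\,du\Big)\Big]\ge0 .
$$

By (1.8), we may replace $h_n$ and $h$ by one continuous function close to $h$ in $L^d$, with uniformly small error. So the inequality holds for $P$ and $h$. Letting $k\uparrow\infty$ and using right continuity gives (1.4). $\square$

Uniqueness in law can fail even without jumps [25], and we never use it.

For $d<p<\infty$ let $W^{2,p}_B=\{u\in W^{2,p}(\mathcal O):Bu=0\text{ on }\partial\mathcal O\}$. This space embeds compactly in $C^1(\bar{\mathcal O})$.

Its $C^2(\bar{\mathcal O})$ elements are dense. Indeed, solve $\Delta u_n-u_n=h_n$, $Bu_n=0$, with smooth $h_n\to\Delta u-u$ in $L^p$. Then $u_n\in C^2(\bar{\mathcal O})$ and $u_n\to u$ in $W^{2,p}$, by the linear theory ([13, Corollary 1.5], [12, Theorem 2.4]).

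The next estimate replaces the Jacobian condition of [22]. Its maximal function bound goes back to Calderón and Zygmund [10]; see [24] for related bounds on nonlocal terms.

**Proposition 1.6.** *For $u\in W^{2,p}_B$, $d<p<\infty$, and $r>0$,*

$$
\big\|\sup_v|I^vu|\big\|_{L^p}\le C_p\,\omega(r)\|u\|_{W^{2,p}}+C_{p,r}\|u\|_{C^1}.\tag{1.10}
$$

*Under every admissible law, $u(X_t)-\int_0^tA^{v_s}u(X_s)\,ds$ is a martingale.*

**Proof.** Extend $u$ to $W^{2,p}(\mathbb R^d)$ and fix $q\in(d,p)$. Morrey's inequality for $\nabla u$ on $U_{2|z|}(x)$ gives

$$
\Theta u(x):=\sup_{z\neq0}\frac{|u(x+z)-u(x)-z\cdot\nabla u(x)|}{|z|^2}\le C\big(\mathcal M(|\nabla^2u|^q)(x)\big)^{1/q},
$$

where $\mathcal M$ is the Hardy-Littlewood maximal operator. Thus $\|\Theta u\|_{L^p}\le C\|u\|_{W^{2,p}}$. Since $Bu\in W_0^{1,p}(\mathcal O)$, Hardy's inequality gives the same bound for $Bu/\rho$. Splitting at $|z|=r$ and at $\rho=r$, we get

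$$
\sup_v|I^vu|\le\omega(r)\big(\Theta u+|Bu|/\rho\big)+C_r\|u\|_{C^1},
$$

which proves (1.10).

If $u\in C^2(\bar{\mathcal O})\cap W^{2,p}_B$, then $\pm u\in\mathcal T$, and the martingale property follows from (1.4). The general case follows by density, (1.10) and (1.8). $\square$

# 2 Uniform Ergodicity

Only (1.2) is assumed in this section.

## 2.1 Average Cost Problem

Define the average cost and the finite horizon value by

$$
J(P)=\limsup_{T\to\infty}\frac1TE\int_0^Tf(X_t,v_t)\,dt,\qquad
S_T\psi(x)=\inf_{P\in\mathcal P(x)}E\Big[\int_0^Tf(X_t,v_t)\,dt+\psi(X_T)\Big].
$$

We take $\psi$ in the class $\mathcal L$ of bounded lower semianalytic functions on $\bar{\mathcal O}$. This class contains the bounded Borel functions and is closed under uniform limits. Its members are universally measurable.

By (P1) and [7, Propositions 7.47, 7.48, 7.50], $(T,x)\mapsto S_T\psi(x)$ is lower semianalytic, and universally measurable $\varepsilon$-optimal kernels exist. Conditioning by (P2) and pasting by (P3) then give the two inequalities in $S_{t+s}=S_tS_s$, as in [14].

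In particular, if $P\in\mathcal P(x)$ is $\varepsilon$-optimal for $S_T\psi(x)$, then

$$
S_T\psi(x)\le E\Big[\int_0^tf\,ds+S_{T-t}\psi(X_t)\Big]\le S_T\psi(x)+\varepsilon,\qquad 0\le t\le T.\tag{2.1}
$$

The first inequality holds for every $P\in\mathcal P(x)$.

## 2.2 Doeblin Estimate

**Theorem 2.1.** *For each $\gamma>0$ there is $\delta\in(0,1)$, depending only on $\gamma$ and the structural data, with the following property. Let $0<R\le R_0$, let $x,x_0\in\bar{\mathcal O}$ with $|x-x_0|\le R$, and let*

$$
\Gamma\subset[2R^2,3R^2]\times(\mathcal O\cap U_R(x_0))
$$

*be Borel with $|\Gamma|\ge\gamma R^{d+2}$. Then for every $P\in\mathcal P(x)$,*

$$
\mu(\Gamma):=E\int_0^\infty1_\Gamma(t,X_t)\,dt\ge\delta R^2 .
$$

**Proof.** We apply the covering argument of [20], in the stacked form of [18], to the measure $\mu$.

Let $r_1=\varepsilon R\le r_0$, with $\varepsilon$ to be chosen in Step 4. Tile space-time by *base cells* $[t,t+r_1^2)\times Z$, where $Z$ is a cube of side $r_1$. Keep only those for which $Z\subset\mathcal O$, $\rho\ge r_1$ on $Z$, and $Z$ meets $U_R(x_0)$. Subdivide them dyadically, halving the side and quartering the duration. Call a cell $Q$ *full* for a Borel set $G$ if $|Q\setminus G|\le\varepsilon_0|Q|$.

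*Step 1: full cells.* Let $Q=[t_0,t_0+r^2)\times Z$ be full for $G$. Let $y$ be the center of $Z$, and put $t_1=t_0+r^2/2$. We claim that, for suitable structural $\varepsilon_0\in(0,1)$ and $c_1>0$,

$$
\mu(G\cap Q)\ge c_1r^2P(|X_{t_1}-y|<r/8).\tag{2.2}
$$

Condition on the event on the right. Follow the process from time $t_1$ until it leaves $\bar U_{r/4}(y)$, for a time at most $r^2/16$. During this period $(t,X_t)\in Q$. By Lemma 1.3(i), its expected length is at least $2c_1r^2$. By (1.9), the expected part spent in $Q\setminus G$ is at most $Cr^2\varepsilon_0^{1/(d+1)}$. A small $\varepsilon_0$ gives (2.2).

Now fix an integer $m$ such that

$$
\vartheta:=\frac m{(m+1)(1-\varepsilon_0)}>1 .
$$

*Step 2: moving backward in time.* Suppose that this $Q$ has a parent $\hat Q=[\hat t,\hat t+4r^2)\times\hat Z$, with $\hat t\ge4mr^2$. Put

$$
Q^-=[\hat t-4mr^2,\hat t)\times\hat Z .
$$

For $s$ in the time interval of $Q^-$ we have $r^2/2\le t_1-s\le(4m+4)r^2$. Cover $\hat Z$ by boundedly many balls of radius $r/16$ centered in $\hat Z$. Lemma 1.3(ii), with radius $r/8$ along the segments from their centers to $y$, gives

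$$
P(|X_{t_1}-y|<r/8)\ge cP(X_s\in\hat Z).
$$

Average over $s$ and use (2.2). For a structural $c_2\in(0,1)$ we obtain

$$
\mu(G\cap Q)\ge c_2\,\mu(Q^-).\tag{2.3}
$$

*Step 3: growth.* Let $G$ lie in the kept base cells, at times at least $(m+1)r_1^2$, and suppose that no base cell is full for $G$. The maximal full cells $Q_j$ are disjoint and cover almost all of $G$. Their parents are not full. Summing over the maximal parents gives

$$
|G|\le(1-\varepsilon_0)\Big|\bigcup_j\hat Q_j\Big| .
$$

Let $G'=\bigcup_jQ_j^-$. Fix a space point, and let $(s_1,s_2)$ be a component of the union of the open time intervals of the $Q_j^-$ over that point. The corresponding parents have their time intervals within $(s_1,\,s_2+(s_2-s_1)/m)$. By Fubini's theorem, $|\bigcup_j\hat Q_j|\le\frac{m+1}m|G'|$. Together with (2.3), this yields

$$
|G'|\ge\vartheta|G|,\qquad \mu(G)\ge c_2\,\mu(G').\tag{2.4}
$$

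The set $G'$ again lies in the kept cells. It ends no later than $G$, and begins at most $(m+1)r_1^2$ earlier.

*Step 4: iteration.* Choose $N$ with $\vartheta^N\gamma/2>2|U_2(0)|$. The part of $\Gamma$ outside the kept cells has measure at most $C\varepsilon R^{d+2}$. Choose $\varepsilon$, independently of $R$, so that

$$
C\varepsilon\le\gamma/2,\qquad \varepsilon R_0\le r_0,\qquad \varepsilon\sqrt d\le1,\qquad (N+1)(m+1)\varepsilon^2\le1 .
$$

Let $G_0$ be the remaining part of $\Gamma$. Put $G_{k+1}=G_k'$ as long as no base cell is full for $G_k$. For $k\le N$ these sets lie in $[R^2,3R^2]\times U_{2R}(x_0)$. By (2.4) and the choice of $N$, some $G_k$ with $k<N$ has a full base cell. For that cell, (2.2) and (2.4) give

$$
\mu(\Gamma)\ge c_2^Nc_1r_1^2\,P(|X_{t_1}-y|<r_1/8),
$$

where $R^2\le t_1\le4R^2$, $|y-x|\le3R$ and $\rho(y)\ge r_1$.

It remains to bound this probability. Take a good pair $(y_0,r_1/8)$ with $|x-y_0|\le(1-\eta)r_1/8$. Since $\mathcal O$ is connected and $C^2$, and $r_0$ is small, $y_0$ can be joined to $y$ in $\mathcal O\cap\{\rho\ge(1-\eta)r_1/8\}$ by a curve of length at most $CR$. Traverse it at constant speed during $[0,t_1]$. Lemma 1.3(ii) applies with $L$ depending only on $\varepsilon$ and the structural data, and completes the proof. $\square$

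## 2.3 The Potential

Write $\operatorname{osc}h=\sup h-\inf h$.

**Theorem 2.2.** *Assume (1.2), and let $f$ be bounded and Borel. There are structural constants $C,\nu>0$ and $\beta\in(0,1)$ such that the following hold.*

*(i) There is a pair $(w,\lambda)\in\mathcal L\times\mathbb R$ with*

$$
S_tw=w+\lambda t,\qquad t\ge0.\tag{2.5}
$$

*The constant $\lambda$ is unique, and $w$ is unique up to an additive constant.*

*(ii) For each $\psi\in\mathcal L$ there is a constant $c_\psi$ with*

$$
\|S_T\psi-\lambda T-w-c_\psi\|_\infty\le Ce^{-\nu T}\operatorname{osc}(\psi-w),\qquad T\ge0 .
$$

*(iii) For every $x$, $\lambda=\min_{P\in\mathcal P(x)}J(P)$.*

*(iv) If $(w',\lambda')$ corresponds to another bounded Borel cost $f'$, then*

$$
|\lambda-\lambda'|\le\|f-f'\|_\infty,\qquad \operatorname{osc}(w-w')\le C\operatorname{osc}(f-f').
$$

*(v) For $x,y\in\bar{\mathcal O}$, $|w(x)-w(y)|\le C(\operatorname{osc}f)|x-y|^\beta$.*

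**Proof.** Put $T_0=3R_0^2$. We first show that, for a structural $\delta$,

$$
\operatorname{osc}(S_{T_0}\psi-S_{T_0}\psi')\le(1-\delta/2)\operatorname{osc}(\psi-\psi').\tag{2.6}
$$

The operators $S_t$ are monotone and commute with constants. So we may assume $0\le\psi-\psi'\le H:=\operatorname{osc}(\psi-\psi')$, and then $u(t,\cdot)=S_t\psi-S_t\psi'$ takes values in $[0,H]$.

Suppose that $u(T_0-t,y)\ge H/2$ on at least half of $[2R_0^2,T_0]\times\mathcal O$. Let $\Gamma$ be a Borel subset of this set with the same measure. Take $P$ that is $\varepsilon$-optimal for $S_{T_0}\psi(x)$. The second inequality in (2.1) for $\psi$ and the first for $\psi'$ give

$$
u(T_0,x)+\varepsilon\ge E\,u(T_0-t,X_t)\ge\tfrac H2P\big((t,X_t)\in\Gamma\big).
$$

Averaging over $t\in[2R_0^2,T_0]$ and using Theorem 2.1, we get $u(T_0,\cdot)\ge\delta H/2$. In the other case, apply this argument to the pair $(\psi'+H,\psi)$ to get $u(T_0,\cdot)\le H-\delta H/2$. This proves (2.6).

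(i) The space $\mathcal L$ modulo constants is complete for the metric $\operatorname{osc}(\psi-\psi')$. By (2.6), $S_{T_0}$ has a unique fixed point $w$ there. Each $S_tw$ is also a fixed point, so $S_tw=w+c(t)$. The function $c$ is additive and locally bounded, hence linear. Any solution of (2.5) is such a fixed point, which gives uniqueness.

(ii) The supremum of $S_T\psi-\lambda T-w$ is nonincreasing in $T$, and its infimum is nondecreasing. By (2.6), their difference decays exponentially. Let $c_\psi$ be their common limit.

(iii) By (2.5), $|S_T0-\lambda T|\le\operatorname{osc}w$, so $J(P)\ge\lambda$. Now paste, on the successive intervals $[k,k+1]$, kernels that are $2^{-k}$-optimal for $S_1w$. The resulting law has expected cost at most $\lambda N+\operatorname{osc}w+2$ on $[0,N]$, so it attains $\lambda$.

(iv) The first bound follows from (iii). Let $S'$ be the semigroup for $f'$. Then $\operatorname{osc}(S_{T_0}w'-S'_{T_0}w')\le T_0\operatorname{osc}(f-f')$. By (2.5) and (2.6),

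$$
\operatorname{osc}(w-w')\le(1-\delta/2)\operatorname{osc}(w-w')+T_0\operatorname{osc}(f-f'),
$$

which is the second bound.

(v) We use an oscillation iteration with tails, as in [6]. Put $F=\operatorname{osc}f$. By (iii), $|f-\lambda|\le F$, and (iv) with $f'=0$ gives $\operatorname{osc}w\le CF$. Fix $x_0$, and let $o(R)$ be the oscillation of $w$ on $\bar{\mathcal O}\cap\bar U_R(x_0)$.

Let $R\le R_0$, $\Lambda\ge2$ and $|x-x_0|\le R$. By (2.1) and (2.5), for each $\varepsilon>0$ there is $P\in\mathcal P(x)$ with

$$
|w(x)-Ew(X_t)|\le3FR^2+\varepsilon,\qquad t\le3R^2.\tag{2.7}
$$

Let $w_-$ be the infimum of $w$ on $\bar{\mathcal O}\cap\bar U_{\Lambda R}(x_0)$. Suppose that $w\ge w_-+o(\Lambda R)/2$ on a Borel set $Z$ filling at least half of $\mathcal O\cap U_R(x_0)$. Then $|Z|\ge cR^d$, and for all $y\in\bar{\mathcal O}$,

$$
w(y)-w_-\ge\tfrac12o(\Lambda R)1_Z(y)-\sum_{j\ge1}o(\Lambda^{j+1}R)\,1_{|y-x_0|>\Lambda^jR}.
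$$

Set $y=X_t$, take expectations, and average over $[2R^2,3R^2]$. Theorem 2.1, (1.6) and (2.7) give, with a new structural $\delta$,

$$
o(R)\le(1-\delta/2)\,o(\Lambda R)+C\sum_{j\ge1}\Lambda^{-2j}o(\Lambda^{j+1}R)+3FR^2.\tag{2.8}
$$

If there is no such $Z$, the same argument applies to $-w$, since (2.7) is two-sided.

Let $\theta=1-\delta/4$. Choose $\Lambda$ so that $\Lambda^{-1}<\theta$ and $C\sum_{j\geq1}(\Lambda^2\theta)^{-j}\le\delta/8$. Choose $C_1$ with $\operatorname{osc}w\le C_1F$ and $3R_0^2\le C_1\delta/8$. The bound $o(R_0\Lambda^{-k})\le C_1F\theta^k$ holds for $k\le0$, and (2.8) extends it to all $k$ by induction. This is (v), with $\Lambda^{-\beta}=\theta$. $\square$

**Corollary 2.3.** *Assume (1.2), and let $(P_x)$ be a time-homogeneous Markov family of state processes for a feedback. It has a unique invariant probability $\pi$. This probability is equivalent to Lebesgue measure on $\mathcal O$, and*

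$$
\sup_x\|P_x(X_t\in\cdot)-\pi\|_{TV}\le Ce^{-\nu t},
$$

*with structural constants, independent of the feedback.*

**Proof.** The proof of (2.6) applies to the semigroup $\psi\mapsto E_x\psi(X_t)$, with the Markov property in place of (2.1). The argument for (ii) then gives the stated convergence, and the limit is the only invariant probability. Integrating (1.8) and Theorem 2.1 against $\pi(dx)$ shows that $\pi$ and Lebesgue measure have the same null sets. $\square$

# 3 Strong Solutions of the HJB Equation

We now consider

$$
\min_{v\in V}\{A^vw+f(\cdot,v)\}=\lambda\ \text{ a.e. in }\mathcal O,\qquad Bw=0\ \text{ on }\partial\mathcal O.\tag{3.1}
$$

Throughout this section $d<p<\infty$.

**Lemma 3.1.** *Assume (1.2). Let $(w,\lambda)\in W^{2,p}_B\times\mathbb R$ solve (3.1), and let a feedback $\hat v$ attain the minimum a.e. Then (2.5) holds.*

**Proof.** Put $e(x,v)=A^vw(x)+f(x,v)-\lambda$. By Proposition 1.6, for $P\in\mathcal P(x)$,

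$$
E\Big[\int_0^Tf\,dt+w(X_T)\Big]=w(x)+\lambda T+E\int_0^Te(X_t,v_t)\,dt.\tag{3.2}
$$

By (1.8), the last term is nonnegative, and it vanishes for a state process of $\hat v$. Such a process exists by Proposition 1.5. $\square$

Assume now (1.3), and let $Y=L^p(\mathcal O;C(V))$. The map $I:u\mapsto(I^vu)_{v\in V}$ sends the $C^2$ elements of $W_B^{2,p}$ into $Y$. By density and (1.10), it sends all of $W^{2,p}_B$ into $Y$. Hence the minima below are attained a.e. by Borel feedbacks.

Since $\omega(r)\to0$, estimate (1.10) and the compact embedding into $C^1$ show that $I:W^{2,p}_B\to Y$ is compact, and that

$$
\|Iu\|_Y\le\varepsilon\|u\|_{W^{2,p}}+C_\varepsilon\|u\|_\infty\qquad\text{for every }\varepsilon>0.\tag{3.3}
$$

We use three known facts about equations without jumps.

**(F1)** For $u\in W^{2,p}_B$,

$$
\|u\|_{W^{2,p}}\le C\Big(\big\|\min_v\operatorname{tr}(a\nabla^2u)\big\|_{L^p}+\|u\|_\infty\Big),
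$$

where $C$ depends also on $p$ and the modulus of continuity of $a$. See [12, Section 6], and [8] for smoother domains.

**(F2)** If $a$ and $h$ are smooth in $x$, uniformly in $v$, then

$$
\min_v\{\operatorname{tr}(a\nabla^2u)+h(\cdot,v)\}=u\ \text{ in }\mathcal O,\qquad Bu=0\ \text{ on }\partial\mathcal O\tag{3.4}
$$

has a solution in $C^2(\bar{\mathcal O})$. See [26] and [13, Theorem 1.7]. The latter requires a positive zero order coefficient in the boundary operator. The substitution $u=e^\phi\tilde u$, with $\phi$ smooth, small in $C^2$ and $B\phi>0$ on $\partial\mathcal O$, provides one and keeps the equation decreasing in $\tilde u$.

**(F3)** (Lin [21].) There is $s>0$ such that, for $\mathcal O'\Subset\mathcal O$, $u\in W^{2,p}(\mathcal O)$ and every measurable symmetric $\bar a$ with $c_0\mathbf 1\le\bar a\le c_0^{-1}\mathbf 1$,

$$
\|\nabla^2u\|_{L^s(\mathcal O')}\le C_{\mathcal O'}\big(\|\operatorname{tr}(\bar a\nabla^2u)\|_{L^d}+\|u\|_{C^1}\big).
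$$

**Proposition 3.2.** *Assume (1.2) and (1.3). For each $h\in Y$, problem (3.4) has a unique solution $\mathcal Rh\in W^{2,p}_B$, and $\|\mathcal Rh\|_{W^{2,p}}\le C\|h\|_Y$. If $h_n\to h$ in $Y$, then $\mathcal Rh_n\to\mathcal Rh$ weakly in $W^{2,p}$.*

**Proof.** Let $u,u'$ be solutions with data $h,h'$, and put $k=\max_v|h-h'|$. If $v,v'$ are their minimizing feedbacks, then

$$
\begin{aligned}
\operatorname{tr}\big(a(\cdot,v')\nabla^2(u-u')\big)&\ge u-u'-k,\\
\operatorname{tr}\big(a(\cdot,v)\nabla^2(u-u')\big)&\le u-u'+k.
\end{aligned}\tag{3.5}
$$

Apply Propositions 1.5 and 1.6 to the model with $I^v=0$ and the feedback $v'$. The first inequality gives $(u-u')(x)\le E\int_0^\infty e^{-t}k(X_t)\,dt$. By (1.8) and symmetry,

$$
\|u-u'\|_\infty\le C\|h-h'\|_Y .
$$

This proves uniqueness. Taking $u'=h'=0$ and using (F1) gives the $W^{2,p}$ bound.

Next let $u_n$ be solutions with data $h_n\to h$ in $Y$. By these two bounds, $u_n$ converges to some $u\in W^{2,p}_B$, weakly in $W^{2,p}$ and strongly in $C^1$. By (3.5), a measurable convex combination $\bar a$ of the two matrices there satisfies

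$$
|\operatorname{tr}(\bar a\nabla^2(u_n-u_j))|\le|u_n-u_j|+\max_v|h_n-h_j| .
$$

By (F3), $\nabla^2u_n$ is Cauchy in measure. Its limit is $\nabla^2u$, because the sequence is bounded in $L^p$. Passing to an a.e. convergent subsequence shows that $u$ solves (3.4) with datum $h$.

For existence, take $a_n\to a$ uniformly and $h_n\to h$ in $Y$, both smooth in $x$. Let $u_n$ be given by (F2). It solves (3.4) for the matrix $a$ with datum $h_n+\operatorname{tr}((a_n-a)\nabla^2u_n)$. For large $n$ the second term can be absorbed in the $W^{2,p}$ bound. So $u_n$ is bounded in $W^{2,p}$, these data converge to $h$, and the preceding paragraph applies. $\square$

Suppose that $u\in W^{2,p}_B$ satisfies $\min_v\{\operatorname{tr}(a\nabla^2u)+\tau I^vu+k(\cdot,v)\}=0$, with $\tau\in[0,1]$ and $k\in Y$ bounded. Then $u=\mathcal R(\tau Iu+k+u)$. Proposition 3.2 and (3.3) give

$$
\|u\|_{W^{2,p}}\le C\big(\|k\|_\infty+\|u\|_\infty\big).\tag{3.6}
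$$

**Proposition 3.3.** *Assume (1.2) and (1.3). For every $\alpha>0$, the equation*

$$
\min_v\{A^vu_\alpha+f(\cdot,v)\}=\alpha u_\alpha\quad\text{a.e. in }\mathcal O\tag{3.7}
$$

*has a unique solution in $W^{2,p}_B$. It is given by*

$$
u_\alpha(x)=\min_{P\in\mathcal P(x)}E\int_0^\infty e^{-\alpha t}f(X_t,v_t)\,dt.\tag{3.8}
$$

**Proof.** The argument of Lemma 3.1, with a discount factor, shows that every solution satisfies (3.8). This gives uniqueness.

The map $\Phi(h)=I\mathcal Rh+f+(1-\alpha)\mathcal Rh$ is continuous and compact on $Y$, by Proposition 3.2 and the compactness of $I$. If $h=\tau\Phi(h)$ with $0\le\tau\le1$, then $u=\mathcal Rh$ solves

$$
\min_v\{\operatorname{tr}(a\nabla^2u)+\tau I^vu+\tau f\}=(1-\tau+\tau\alpha)u .
$$

The data $(a,\tau g,\tau\kappa,\tau M)$ satisfy (1.2) and (1.3). So the representation (3.8) for this equation gives $\|u\|_\infty\le\|f\|_\infty/(\alpha\wedge1)$. By (3.6), $u$ is bounded in $W^{2,p}$, and hence $h$ is bounded in $Y$, uniformly in $\tau$.

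The Leray-Schauder theorem [17, Theorem 11.3] gives a fixed point $h$ of $\Phi$, and $\mathcal Rh$ solves (3.7). $\square$

We can now prove the main result.

**Theorem 3.4.** *Let $\mathcal O$, $b$ and $f$ be as in Section 1.1, and assume (1.2) and (1.3). Let $(w,\lambda)$ be the pair of Theorem 2.2, normalized by $w(x_0)=0$ at some $x_0\in\bar{\mathcal O}$.*

*(i) The function $w$ belongs to $W^{2,p}(\mathcal O)$ for every $p<\infty$, and $(w,\lambda)$ solves (3.1).*

*(ii) If $(w',\lambda')$ solves (3.1) with $w'\in W^{2,p}(\mathcal O)$ for some $p>d$, then $\lambda'=\lambda$ and $w'-w$ is constant.*

*(iii) For a structural $C$ and every $\alpha>0$,*

$$
\|\alpha u_\alpha-\lambda\|_\infty+\|u_\alpha-u_\alpha(x_0)-w\|_\infty\le C\alpha\operatorname{osc}f.\tag{3.9}
$$

*As $\alpha\to0$, the whole family $u_\alpha-u_\alpha(x_0)$ converges to $w$ weakly in $W^{2,p}$, for every $d<p<\infty$.*

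**Proof.** Put $w_\alpha=u_\alpha-u_\alpha(x_0)$ and $f_\alpha=f-\alpha u_\alpha$. Equation (3.7) says that $(w_\alpha,0)$ solves (3.1) for the cost $f_\alpha$. By Lemma 3.1, it is the pair that Theorem 2.2 attaches to $f_\alpha$.

By (3.8), $\inf f\le\alpha u_\alpha\le\sup f$, so $\|f_\alpha\|_\infty\le\operatorname{osc}f$. Theorem 2.2(iv), for the costs $f_\alpha$ and $0$, gives $\operatorname{osc}u_\alpha\le C\operatorname{osc}f$.

Now compare $f_\alpha$ with the cost $f-\alpha u_\alpha(x_0)$, whose pair is $(w,\lambda-\alpha u_\alpha(x_0))$. The two costs differ by $\alpha w_\alpha$. Theorem 2.2(iv) gives

$$
|\lambda-\alpha u_\alpha(x_0)|+\operatorname{osc}(w_\alpha-w)\le C\alpha\operatorname{osc}u_\alpha,
$$

and (3.9) follows.

By (3.6), $w_\alpha$ is bounded in $W^{2,p}$ uniformly in $\alpha$. With (3.9), this shows that $w\in W^{2,p}_B$ and that $w_\alpha\to w$ weakly. Since $I$ is compact,

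$$
Iw_\alpha+f_\alpha+w_\alpha\longrightarrow Iw+f-\lambda+w\quad\text{in }Y .
$$

As $w_\alpha=\mathcal R(Iw_\alpha+f_\alpha+w_\alpha)$, Proposition 3.2 yields $w=\mathcal R(Iw+f-\lambda+w)$. This is (3.1).

Finally, any pair as in (ii) satisfies (2.5), by Lemma 3.1. So (ii) follows from Theorem 2.2(i). $\square$

**Corollary 3.5.** *Under the assumptions of Theorem 3.4, let $v(\cdot)$ be a feedback and $P\in\mathcal P(x)$ any of its state processes. Then $J(P)=\lambda$ if and only if $v(y)$ attains the minimum in (3.1) for a.e. $y$. In particular, there is a feedback that is optimal among all admissible controls, from every initial state.*

**Proof.** If $e(y,v(y))=0$ a.e., then (3.2) gives $J(P)=\lambda$. Otherwise $e(y,v(y))\ge\varepsilon>0$ on a set of positive measure. By Theorem 2.1 and (P2), each time interval of length $T_0$ then adds at least $\varepsilon\delta R_0^2$ to the last term of (3.2). Hence $J(P)>\lambda$. The last assertion follows from measurable selection and Theorem 2.2(iii). $\square$

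**Remark 3.6 (The condition on small jumps cannot be omitted).** Let $\mathcal O$ be the unit ball, with $b(x)=x$, $a=\mathbf 1$, $g=0$, $\kappa=0$ and no control. For $1<\gamma<2$ put

$$
k=\frac{(2-\gamma)(\gamma+d)}{\gamma-1},\qquad M(x,dz)=k|x|^{-2}\delta_{-x}(dz)\ \ (x\neq0),\qquad M(0,\cdot)=0 .
$$

Then (1.2) and the first two conditions of (1.3) hold, but $\omega\equiv k$. The operator is

$$
Au=\Delta u+k|x|^{-2}\,[u(0)-u(x)+x\cdot\nabla u(x)].
$$

For $u=|x|^{\gamma-2}x_1x_2$ we find $Au=[(\gamma-2)(\gamma+d)+k(\gamma-1)]\,|x|^{-2}u=0$. Hence

$$
w=\Big(|x|^{\gamma-2}-\frac\gamma4|x|^2\Big)x_1x_2,\qquad \lambda=0
$$

solves (3.1) for the polynomial cost $f=\frac\gamma4(2d+8+3k)\,x_1x_2$.

This $w$ lies in $W^{2,p}$ exactly when $p<d/(2-\gamma)$, a range that contains exponents larger than $d$. By Lemma 3.1 and Theorem 2.2(i), any solution in $W^{2,p}$ with $p>d$ differs from $w$ by a constant. So there is no solution in $W^{2,p}$ for $p\ge d/(2-\gamma)$.

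As $\gamma\to2$ we have $k\to0$. Thus Theorem 3.4(i) fails for arbitrarily small positive values of $\omega(0+)$. Letting $\gamma\to1$ shows that (1.2) and the first two conditions of (1.3) do not ensure solvability for any fixed $p>d$. $\square$

**Final Comments.** By Example 1.1, Theorem 3.4(ii) answers the uniqueness question of [22, Remark 3.7] for $d\geq2$. Corollary 2.3 gives the a.e. positivity of the invariant density discussed there. Theorem 2.2(ii) identifies the potential, up to a constant, as $\lim_{T\to\infty}(S_T0-\lambda T)$, with no side condition on the controls. Under (1.2) alone we obtain the HJB equation only in the form (2.5), and we do not assert that an optimal control can be chosen as a feedback. Control of the reflection field is not treated.
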